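\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\newcommand{\qed}{\hfill $\Box$\medskip}
\newcommand{\sd}{\mathbin{\triangle}}
\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}

\title{The stable set polytope of ($P_t$,$K_r$)-free graphs:\\ from few coefficients to arbitrary ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stable set polytope STAB($G$) is spanned by the incidence vectors of the stable sets of a graph $G$. We ask how complicated its facets can be if $G$ has no induced path on $t\ge5$ vertices and no clique on $r\ge3$ vertices, and we answer for every pair $(t,r)$ except $(7,3)$. If $t+r\le 9$, then the number of distinct coefficients of a facet is bounded by a constant. This is new for ($P_5$,$K_4$)-free graphs, while for ($P_6$,triangle)-free graphs it follows from work of Mosca after a correction. If $t+r\ge10$ and $(t,r)\ne(7,3)$, then every list of positive integers occurs among the coefficients of some facet. For ($P_8$,triangle)-free graphs we prove more: the cone over any rational polytope is linearly isomorphic to a normal cone of STAB($G$), for some graph $G$ in the class.
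\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a graph. A set of vertices is {\em stable} if it contains no edge, and STAB($G$) denotes the convex hull in $\mathbb{R}^V$ of the incidence vectors of such sets. Apart from the nonnegativity constraints, each facet of STAB($G$) is determined by the subgraph on which its coefficients are positive. These subgraphs are called {\em facet-inducing}. To describe STAB($G$) on a hereditary class therefore means to find the facet-inducing graphs of the class together with their inequalities.

Graphs with no long induced path are natural candidates for such a description. A maximum weight stable set can be found in polynomial time in $P_6$-free graphs \cite{GKPP} and in ($P_7$,triangle)-free graphs \cite{BM}, and in quasi-polynomial time in $P_t$-free graphs for each fixed $t$ \cite{GL}. Much less is known about facets. The $P_4$-free graphs are perfect, so clique constraints suffice for them \cite{Chv}. Bruhn and Fuchs \cite{BF} characterized the $t$-perfect $P_5$-free graphs. Mosca \cite{Mos} studied ($P_6$,triangle)-free graphs and reduced their facet-inducing graphs to a finite list, to which one infinite family has to be added (see Section 2.2).

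In this paper we study how far such descriptions can be extended. Let us say that a class of graphs has {\em few coefficients} if there is a constant $N$ such that, for each graph $G$ in the class, each facet-defining inequality of STAB($G$) has at most $N$ distinct coefficients. Let us say that it has {\em arbitrary coefficients} if, for all positive integers $c_1,\ldots,c_d$, some graph in the class has a facet-defining inequality with coprime integer coefficients that include $c_1,\ldots,c_d$. We prove the following.
\begin{itemize}
\item[$(i)$] ($P_5$,$K_4$)-free graphs have few coefficients (Theorem \ref{few}).
\item[$(ii)$] For every rational polytope $P$ in the open positive orthant there are a ($P_8$,triangle)-free graph $G$, of order linear in the size of a linear system for $P$, and a face of STAB($G$) whose normal cone is isomorphic to the cone over $P$. The vertices of $P$ can be read from the coefficients of the facets through that face (Theorem \ref{univ}).
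\item[$(iii)$] ($P_8$,triangle)-free graphs, ($P_6$,$K_4$)-free graphs and ($P_5$,$K_5$)-free graphs have arbitrary coefficients.
\end{itemize}
Together with \cite{Mos}, this classifies the ($P_t$,$K_r$)-free graphs for all $(t,r)\ne(7,3)$ (Theorem \ref{class}). We do not settle the case $(7,3)$. For it we only show that the coefficients are unbounded in size.

Let us mention the closest earlier results. Facets with large coefficients are known for claw-free graphs \cite{GT,LOSS}, but those examples have a bounded number of distinct coefficients. Statement $(ii)$ is in the spirit of the universality theorem of De Loera and Onn \cite{DO} for three-way transportation polytopes, and like them we first remove large numbers by repeated doubling. Castillo and Ferroni \cite{CF} force auxiliary coefficients by means of tight points in order to build general 0/1-polytopes with many facets. Here the difficulty is to impose arbitrary equations without creating a long induced path, and our tool is the {\em ferry}, a graph singled out in \cite{Mos}. The proof of $(i)$ uses no structure theorem. It combines $\varepsilon$-nets \cite{HW} with Ramsey's theorem, and the constant it gives is very large.

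\section{Basic notation and preliminary}

As usual $P_t$, $C_t$ and $K_t$ denote the path, the cycle and the complete graph on $t$ vertices, and $G$ is {\em $F$-free} if no induced subgraph of $G$ is isomorphic to $F$. We write $sK_2$ for the disjoint union of $s$ edges. Two disjoint vertex sets have a {\em join} if all edges between them are present, and a {\em co-join} if none is. A vertex outside a set $C$ {\em distinguishes} $C$ if it has both a neighbor and a nonneighbor in $C$. A {\em module} is a set that no vertex distinguishes. A graph with at least four vertices is {\em prime} if its only module with more than one vertex is $V$. The {\em anti-neighborhood} of an edge $uv$ is the subgraph induced by the vertices adjacent to neither $u$ nor $v$.

\subsection{Facets and tight sets}

For $w\in\mathbb{R}^V$ and $S\subseteq V$ let $w(S)=\sum_{v\in S}w(v)$, and let $\chi^S$ be the incidence vector of $S$. Let $\alpha_w(G)$ be the maximum weight of a stable set. A stable set attaining it is {\em tight}. If $w$ is positive, then tight sets are maximal stable sets.

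A positive vector $w$ is a {\em full facet} of $G$ if the inequality with coefficients $w$ and right-hand side $\alpha_w(G)$ defines a facet of STAB($G$). Equivalently, the incidence vectors of the tight sets span $\mathbb{R}^V$. Equivalently again, every weighting that is constant on the tight sets is a multiple of $w$. A graph with a full facet is {\em facet-inducing}, and such a graph is connected. Every facet of STAB($G$) other than a nonnegativity constraint is a full facet of an induced subgraph, completed with zeros. For these standard facts see \cite[Section 2]{Mos}.

For a nonempty family ${\cal S}$ of stable sets, let
$$N({\cal S})=\{w\in\mathbb{R}^V:\mbox{ every member of ${\cal S}$ is tight for $w$}\}.$$
This is the normal cone of the smallest face of STAB($G$) containing the vectors $\chi^S$, $S\in{\cal S}$. Its extreme rays correspond to the facets containing that face.

\subsection{Ferries}

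A {\em ferry} \cite{Mos} consists of three stable sets $X=\{x_0,\ldots,x_m\}$, $Y=\{y_0,\ldots,y_m\}$ and $Z=\{z_1,\ldots,z_l\}$, where $l\le m$ and each of $x_0,y_0$ may be absent. Vertices $x_i$ and $y_j$ are adjacent unless $i=j\ge1$, and the neighbors of $z_i$ are $x_i$ and $y_i$. Let $F_m$ be the ferry in which $l=m$ and both $x_0,y_0$ are present.

Lemma 4 of \cite{Mos} asserts that no ferry is facet-inducing. This fails for $F_m$: the second part of the next lemma is Lemma 9(i) of Au and Tun\c{c}el \cite{AT}, in other notation.

\begin{lemm}\label{ferry}
Every full facet of a ferry is a constant vector. For $m\ge1$, the all-ones vector is a full facet of $F_m$, and $X$ is a maximum stable set of $F_m$.
\end{lemm}

{\bf Proof.} Given $w$, put $\zeta_i=w(z_i)$, $\xi_i=w(x_i)-\zeta_i$ and $\eta_i=w(y_i)-\zeta_i$, where absent vertices have weight 0. A stable set misses $X$, or misses $Y$, or meets $X\cup Y$ in a pair $\{x_i,y_i\}$ with $i\ge1$. Hence for $\xi,\eta,\zeta\ge0$ one has
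\begin{equation}\label{ferryalpha}
\alpha_w=w(Z)+\max\Big\{\sum_i\xi_i,\ \sum_i\eta_i,\ \max_{i\ge1}\,(\xi_i+\eta_i+\zeta_i)\Big\}.
\end{equation}

Let $w$ be a full facet. Then $\xi,\eta\ge0$, by the following argument of Mahjoub \cite{Mah}. If $z_i$ is present, then some tight set contains $x_i$ and not $y_i$, since otherwise every tight set would contain exactly one of $y_i,z_i$. In that set $x_i$ can be replaced by $z_i$, so $\xi_i\ge0$. Likewise $\eta_i\ge0$.

Scale $w$ so that the maximum in (\ref{ferryalpha}) equals 1. Since $w$ is a facet, $(\xi,\eta,\zeta)$ is a vertex of the polytope given by nonnegativity, $\sum\xi_i\le1$, $\sum\eta_i\le1$ and $\xi_i+\eta_i+\zeta_i\le1$ for $i\ge1$. Each variable occurs at most once in the first two rows and at most once in the others, so the system is totally unimodular. Thus all weights are integers not exceeding 1, and so they equal 1.

In $F_m$ the largest stable sets have $m+1$ vertices, by (\ref{ferryalpha}). They include $X$, $Z\cup\{x_0\}$, $Z\cup\{y_0\}$, and the unions of $Z\setminus\{z_i\}$ with $\{x_0,x_i\}$, $\{y_0,y_i\}$ and $\{x_i,y_i\}$. Only constant vectors give all these sets the same weight. \qed

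Section 5 of \cite{Mos} invokes Lemma 4 only once, in Lemma 14, to discard the case in which the whole graph is a ferry. If that case is kept, the proof of Theorem 6 there gives the following. (See also \cite{CSSZ} for the structure of these graphs.)

\begin{theo}[\cite{Mos}, amended]\label{mosca}
Every facet-inducing ($P_6$,triangle)-free graph is a ferry or has at most 21 vertices. \qed
\end{theo}

We use Theorem \ref{mosca} only for the pair $(6,3)$ in Theorem \ref{class}. We shall also use the fact that the facet-inducing ($P_5$,triangle)-free graphs are $K_1$, $K_2$ and $C_5$, whose full facets are constant (see \cite[Observation 4 and Section 6]{Mos}, where it is derived from work of De Simone and Mosca).

\section{Structure of facet-inducing ($P_5$,$K_4$)-free graphs}

A facet is determined by the equations $w(S)=w(T)$ between its tight sets. We shall show that, apart from a bounded number of them, these equations can be chosen so that each vertex occurs in at most two. A count then forces almost all of them to have the form $w(u)=w(v)$.

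\begin{defi}
Let $w$ be a positive weighting of $G$. An {\em exchange} is a set $K=S\sd\bar S$, where $S$ and $\bar S$ are distinct tight sets and $S\cup\bar S$ contains no other tight set. A {\em junction} is the union of three distinct exchanges that have a common vertex.
\end{defi}

\begin{lemm}\label{exch}
Let $w$ be a positive weighting of any graph $G$.
\begin{enumerate}
\item[$(i)$] An exchange $K=S\sd\bar S$ induces a connected bipartite graph with at least two vertices. In particular $K$ determines its {\em vector} $\chi^S-\chi^{\bar S}$ up to sign.
\item[$(ii)$] If $S,T$ are tight, then $\chi^S-\chi^T$ is a sum of vectors of exchanges contained in $S\sd T$.
\item[$(iii)$] If two distinct exchanges $S\sd\bar S$ and $T\sd\bar T$ contain a vertex $z$, then the component of $G[S\cup\bar S\cup T\cup\bar T]$ containing $z$ is not bipartite.
\end{enumerate}
\end{lemm}

{\bf Proof.} Proof of (i). Since $S$ and $\bar S$ are tight, they have equal weight in each component of $G[K]$. So each component has at least two vertices. If there were two components, then switching $S$ on one of them would give a third tight set in $S\cup\bar S$.

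Proof of (ii). Suppose that $S\cup T$ contains a third tight set $U$. By maximality $U\supseteq S\cap T$. Then $S\sd U$ and $U\sd T$ partition $S\sd T$, and the assertion follows by induction on $|S\sd T|$.

Proof of (iii). Let $H$ be that component, and assume that it has a bipartition $(A,B)$ with $z\in A$. We may assume that $z\in S\cap T$. By (i), $K=S\sd\bar S$ lies in $H$, with $K\cap S\subseteq A$ and $K\cap\bar S\subseteq B$. Each of the four sets meets $H$ in a maximum weight stable set of $H$. If $U,U'$ are maximum weight stable sets of $H$, then so are
\begin{align*}
U\vee U'&=((U\cup U')\cap A)\cup(U\cap U'\cap B),\\
U\wedge U'&=(U\cap U'\cap A)\cup((U\cup U')\cap B),
\end{align*}
because both are stable and their weights add up to $w(U)+w(U')$.

For $U\in\{T,\bar T\}$, form $(\bar S\vee U)\wedge S$ inside $H$ and add the part of $S$ outside $H$. The result is the tight set $(S\cap\bar S)\cup(K\cap U)$, which must be $S$ or $\bar S$. By considering $z$, it is $S$ for $U=T$ and $\bar S$ for $U=\bar T$. Hence $K\subseteq T\sd\bar T$. By symmetry the two exchanges are equal, a contradiction. \qed

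\begin{lemm}\label{match}
Every prime ($P_5$,$K_4$)-free graph is $9K_2$-free.
\end{lemm}

{\bf Proof.} Let $G$ be such a graph; it is connected. A vertex that distinguishes a connected set distinguishes one of its edges. Hence no vertex distinguishes two connected sets that have a co-join, or a $P_5$ arises.

Moreover no two triangles of $G$ have a co-join. In fact, take a shortest path between them. As $G$ is $K_4$-free, its first inner vertex distinguishes one triangle and its last inner vertex distinguishes the other. So the path extends at both ends to an induced path with at least five vertices.

Assume that $G$ contains an induced $9K_2$. Choose connected sets $D_1,\ldots,D_9$, each with at least two vertices and with pairwise co-joins, whose union is maximal. Since $G$ is prime, some vertex $v_i$ distinguishes $D_i$. Say $a_ib_i$ is an edge of $D_i$, with $v_i$ adjacent to $a_i$ and not to $b_i$. The $v_i$ are distinct, and $v_i$ has a join or a co-join to each $D_j$ with $j\ne i$. By maximality it has a join to some $D_{k(i)}$.

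We claim that if $v_i,v_j$ are nonadjacent, then $v_i$ has a join to $D_j$ and $v_j$ has a join to $D_i$. If just one of these joins is present, say the first, then $b_i,a_i,v_i,a_j,v_j$ induce a $P_5$. Suppose that neither is present. Then $v_j$ has no neighbor $c$ in $D_{k(i)}$, since $b_i,a_i,v_i,c,v_j$ would induce a $P_5$. Likewise $v_i$ has no neighbor in $D_{k(j)}$. So $D_{k(i)}\cup\{v_i\}$ and $D_{k(j)}\cup\{v_j\}$ are disjoint and have a co-join. Both contain a triangle, which is impossible.

Since the Ramsey number $R(3,4)$ is 9, three of the $v_i$ are pairwise nonadjacent, say $v_1,v_2,v_3$. By the claim $b_1,v_2,b_3,v_1,b_2$ induce a $P_5$, a contradiction. \qed

The next lemma is the main step. Recall that a set system {\em shatters} a set $U$ if its members intersect $U$ in all possible subsets, and that its {\em VC-dimension} is the largest size of a shattered set. We need two results. By Sauer's lemma \cite{Sau}, a system of VC-dimension at most $d$ has at most $(m+1)^d$ distinct intersections with a set of size $m$. By the $\varepsilon$-net theorem \cite{HW}, for all $d$ and $\varepsilon>0$ there is $h(d,\varepsilon)$ with the following property: given a system of VC-dimension at most $d$ and a probability measure on its finite ground set, some set of at most $h(d,\varepsilon)$ points meets every member of measure at least $\varepsilon$.

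\begin{lemm}\label{hit}
There is a constant $h$ such that, for every ($P_5$,$K_4$,$9K_2$)-free graph $G$ with positive weights, some set of at most $h$ vertices meets every junction.
\end{lemm}

{\bf Proof.} Let $\rho=R(4,9)$.

\medskip
{\bf Claim 1} {\em Each maximal stable set $S$ has a subset $D(S)$ of size less than $\rho$ in which every vertex outside $S$ has a neighbor. The system of junctions has VC-dimension at most an absolute constant $d$.}

{\bf proof.} Let $U$ be a stable set in which each vertex $u$ has a {\em private neighbor}, that is, a neighbor adjacent to no other vertex of $U$. Then $|U|<\rho$, since nine pairwise nonadjacent private neighbors would give a $9K_2$.

This applies to a minimal subset of $S$ dominating $V\setminus S$. It also applies to a set $U$ shattered by the maximal stable sets: such a $U$ is stable, and a maximal stable set that meets $U$ in $U\setminus\{u\}$ contains a private neighbor of $u$. A junction is a fixed Boolean combination of six maximal stable sets. So if the junctions shatter a set of size $m$, then $2^m\le(m+1)^{6\rho}$, which bounds $m$. \qed

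For each junction $J$ fix three distinct exchanges $K^p=S^p\sd\bar S^p$, $p=1,2,3$, with union $J$ and with a common vertex $z$. Fix also a list of {\em witnesses}, consisting of:
\begin{itemize}
\item the vertex $z$, and a neighbor $a^p\in K^p$ of $z$ for each $p$;
\item the vertices of $D(S^p)$ and of $D(\bar S^p)$, for each $p$;
\item for each $p<p'$, the vertices of a connected non-bipartite subgraph $W^{pp'}$ of $G[S^p\cup\bar S^p\cup S^{p'}\cup\bar S^{p'}]$ that contains $z$ and has at most 8 vertices.
\end{itemize}
The graph $W^{pp'}$ exists by Lemma \ref{exch}(iii). Take a shortest odd cycle in the component of $z$ and a shortest path from $z$ to it; as $G$ is $P_5$-free, they have at most five and three edges respectively. By repeating vertices we may assume that all lists have the same format and the same constant length $\ell$.

Let $k$ be a large constant, specified below, and put $\varepsilon=1/(k^2\ell)$ and $h=h(d,\varepsilon)$. Assume that no set of at most $h$ vertices meets every junction. Then no probability measure on $V$ gives all junctions measure at least $\varepsilon$. By the minimax theorem, there is a probability distribution on junctions under which each vertex lies in a random junction with probability less than $\varepsilon$. Draw $J_1,\ldots,J_k$ independently from it. Since $k^2\ell\varepsilon=1$, with positive probability
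\begin{equation}\label{avoid}
\mbox{no witness of $J_j$ lies in $J_i$, for all $i\ne j$.}
\end{equation}
Fix such an outcome.

Let us call the positions of the list {\em roles}. Write $v_i$ for the witness of $J_i$ in role $v$, and $S^p_i,\bar S^p_i$ for the tight sets chosen for $J_i$. Color each pair $i<j$ by recording all adjacencies among the $2\ell$ witnesses of $J_i$ and $J_j$, and the membership of these witnesses in the twelve tight sets of $J_i$ and $J_j$. The number of colors depends only on $\ell$. By Ramsey's theorem we can choose $k$ so that there are nine indices all of whose pairs have the same color. Keep these and renumber them $1,\ldots,9$. Reversing their order preserves this situation.

For roles $u,v$ write $u\to v$ if $u_i$ is adjacent to $v_j$ for $i<j$. This holds for all such $i,j$ or for none. Since $G$ is $K_4$-free, $u\to u$ never holds. Call the pair $\{u,v\}$ {\em full} if both $u\to v$ and $v\to u$ hold, {\em empty} if neither holds, and {\em half} otherwise. Write $u\Rightarrow v$ if the pair is half and $u\to v$. Finally, call $u,v$ {\em neighbors} if $u_i$ is adjacent to $v_i$; this does not depend on $i$.

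\medskip
{\bf Claim 2} {\em The following facts hold.
\begin{enumerate}
\item[$(i)$] A pair of neighbors is not empty, and a pair of nonneighbors is not full.
\item[$(ii)$] Let $\{u,v\}$ and $\{u,v'\}$ be half. Then either $\{v,v'\}$ is full, or it is empty and the two arrows both leave $u$ or both enter $u$.
\item[$(iii)$] Let $u\Rightarrow v$ and $u\Rightarrow v'$, with $\{v,v'\}$ empty. If $v'\to q$, then $v\to q$ or $q\to u$.
\end{enumerate}}

{\bf proof.} (i) An empty pair of neighbors gives a $9K_2$. If $\{u,v\}$ is a full pair of nonneighbors, then $u_1,v_2,u_3,v_1,u_2$ induce a $P_5$.

(ii) There are no roles with $a\Rightarrow b\Rightarrow c$ and $a\Rightarrow c$, since $c_2,b_1,c_4,a_3,b_5$ would induce a $P_5$. This settles the case in which both arrows leave $u$ or both enter $u$. Now let $v\Rightarrow u\Rightarrow v'$. Then $v\to v'$, since otherwise $u_1,v'_4,u_3,v_2,u_5$ induce a $P_5$. As $v\Rightarrow v'$ is excluded, $\{v,v'\}$ is full.

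(iii) Assume that $v\not\to q$ and $q\not\to u$. If $u\not\to q$, then $v'_1,q_5,v'_3,u_2,v_4$ induce a $P_5$. So $u\Rightarrow q$. By (ii), $\{v',q\}$ is full and $\{v,q\}$ is empty. Then $q_1,v'_3,u_2,v_5,u_4$ induce a $P_5$. \qed

Let $p\in\{1,2,3\}$. Call $v$ a {\em $p$-role} if $v_i\in S^p_i\cup\bar S^p_i$. Call $v$ {\em $p$-early} if $v_j\in S^p_i$ for $j<i$, and {\em $p$-late} if $v_j\in S^p_i$ for $j>i$. By (\ref{avoid}), the last two notions do not change if $S^p_i$ is replaced by $\bar S^p_i$.

\medskip
{\bf Claim 3} {\em The following facts hold for each $p$.
\begin{enumerate}
\item[$(i)$] If $u,v$ are both $p$-late or both $p$-early, then they are nonneighbors and $\{u,v\}$ is empty.
\item[$(ii)$] If $u$ is $p$-late, $v$ is $p$-early, and they are neighbors, then $u\Rightarrow v$.
\item[$(iii)$] Every $p$-role is $p$-late or $p$-early.
\item[$(iv)$] Let $u\Rightarrow v$ and $u\Rightarrow v'$, with $\{v,v'\}$ empty. If $u$ is $p$-late and $v$ is $p$-early, then $v'$ is $p$-early.
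\end{enumerate}}

{\bf proof.} (i) If both are $p$-late, then $u_2,v_2,u_3,v_3$ lie in the stable set $S^p_1$. The other case is symmetric.

(ii) Both $v_1$ and $u_3$ lie in $S^p_2$, so $v\not\to u$. Now apply Claim 2(i).

(iii) Let $v_2\in S$, where $S$ is $S^p_2$ or $\bar S^p_2$, and assume that $v_1,v_3\notin S$. Then $v_1$ has a neighbor $q_2\in D(S)$, and $v_3$ has a neighbor $q'_2\in D(S)$. So $q'\to v\to q$. Since $q_2,q'_2,v_2\in S$, Claim 2(i) shows that no pair among $q,q',v$ is full. This contradicts Claim 2(ii).

(iv) Otherwise $v'_1$ has a neighbor $q_2\in D(S^p_2)$, so $v'\to q$. But $v_1,q_2,u_3\in S^p_2$, so $v\not\to q$ and $q\not\to u$. This contradicts Claim 2(iii). \qed

Let us now derive a contradiction. The roles $z$ and $a^p$ are $p$-roles and are neighbors. By Claim 3, one of them is $p$-late, the other is $p$-early, and their pair is half, with the arrow leaving the late one.

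The three pairs $\{a^p,a^{p'}\}$ are not all full. Indeed $z_4$ is adjacent to $a^p_p$ or to $a^p_{4+p}$ for each $p$, and these three neighbors of $z_4$ would complete a $K_4$. So by Claim 2(ii), after renaming the exchanges and possibly reversing the order, $\{a^1,a^2\}$ is empty, $z\Rightarrow a^1$ and $z\Rightarrow a^2$. Thus $z$ is 1-late and 2-late, $a^1$ is 1-early, and $a^2$ is 2-early. By Claim 3(iv), $a^1$ is also 2-early.

Call $(u,v)$ {\em good} if $u\Rightarrow v$, $u$ is both 1-late and 2-late, and $v$ is both 1-early and 2-early. We have just seen that $(z,a^1)$ is good. Let $(u,v)$ be good, and let $v'$ be a role of $W^{12}$ that is a neighbor of $u$. Then $v'$ is a 1-role or a 2-role, say a 1-role. By Claim 3(i)--(iii), $v'$ is 1-early, $u\Rightarrow v'$, and $\{v,v'\}$ is empty. By Claim 3(iv), $v'$ is also 2-early. So $(u,v')$ is good. By reversing the order, $(u',v)$ is good for each role $u'$ of $W^{12}$ that is a neighbor of $v$.

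Since $W^{12}$ is connected and contains $z$, each of its roles belongs to a good pair, and hence is 1-late or 1-early. By Claim 3(i), $W^{12}$ is bipartite. This contradicts its choice, and the lemma is proved. \qed

\begin{theo}\label{few}
The class of ($P_5$,$K_4$)-free graphs has few coefficients.
\end{theo}

{\bf Proof.} It is enough to consider a full facet $w$ of a ($P_5$,$K_4$)-free graph $G$ with $n\ge2$ vertices. Put $\delta=2^h$, with $h$ as in Lemma \ref{hit}.

First assume that $G$ is $9K_2$-free. Let $M$ be a set of at most $h$ vertices meeting every junction, and let ${\cal K}$ be the family of exchanges disjoint from $M$. Each vertex lies in at most two members of ${\cal K}$.

Group the tight sets according to their intersection with $M$. There are at most $\delta$ groups. By Lemma \ref{exch}(ii), two incidence vectors in the same group differ by a sum of vectors of members of ${\cal K}$. The tight sets span $\mathbb{R}^V$, so the vectors of ${\cal K}$ have rank at least $n-\delta$. In particular $|{\cal K}|\ge n-\delta$, and
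$$\sum_{K\in{\cal K}}(|K|-2)\le 2n-2(n-\delta)=2\delta .$$
Hence at most $2\delta$ members of ${\cal K}$ have more than two vertices. The others are edges $uv$ with $w(u)=w(v)$, and their vectors have rank at least $n-3\delta$. So the graph on $V$ formed by these edges has at most $3\delta$ components, and $w$ takes at most $3\delta$ values.

Now let $G$ be arbitrary. Since $G$ is connected, modular decomposition gives a partition of $V$ into modules $M_1,\ldots,M_s$ whose quotient graph $Q$ is $K_2$ or prime. The graph $Q$ is an induced subgraph of $G$, and by Lemma \ref{match} it is $9K_2$-free. Give its vertices the weights $w'_i=\alpha_w(G[M_i])$.

A tight set of $G$ meets each $M_i$ in the empty set or in a tight set of $G[M_i]$, and the modules that it meets form a tight set of $Q$. Therefore the restriction of $w$ to $M_i$ is a full facet of $G[M_i]$. Moreover the surjective linear map
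$$x\mapsto\Big(\frac1{w'_i}\sum_{v\in M_i}w(v)x_v\Big)_{i=1,\ldots,s}$$
sends tight sets of $G$ to tight sets of $Q$. So $w'$ is a full facet of $Q$, and it takes at most $3\delta$ values.

Each $M_i$ has a join to some vertex, so $G[M_i]$ is ($P_5$,triangle)-free. Being facet-inducing, it is $K_1$, $K_2$ or $C_5$, and its vertices have weight $w'_i$ or $w'_i/2$. Thus $w$ takes at most $6\delta$ values. \qed

\section{The stable set polytope of ($P_8$,triangle)-free graphs}

In a ferry, a stable set that contains both $x_i$ and $y_i$ contains no other vertex of $X\cup Y$. We shall use each such pair to compare the weights of two prescribed vertices. Additions will be performed by a bipartite graph with nested neighborhoods.

\begin{defi}
Let $L_1,\ldots,L_m,R_1,\ldots,R_m$ be disjoint nonempty sets, and put $L=\bigcup L_i$ and $R=\bigcup R_i$. Let $\Lambda$ be a set of pairs $e=(l_e,r_e)\in L\times R$, called {\em links}, each satisfying
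\begin{equation}\label{end}
l_e\in L_1\quad\mbox{or}\quad r_e\in R_m .
\end{equation}
For each link $e$ take new vertices $x_e,y_e,z_e$. The {\em linked ferry} of these data consists of the three stable sets
$$A=L\cup\{x_e:e\in\Lambda\},\qquad B=R\cup\{y_e:e\in\Lambda\},\qquad Z=\{z_e:e\in\Lambda\},$$
with the following edges:
\begin{enumerate}
\item[$(i)$] $L_i$ has a join to $R_j$ if $i\le j$, and a co-join otherwise;
\item[$(ii)$] $x_e$ is adjacent to all vertices of $B$ except $y_e$ and $r_e$;
\item[$(iii)$] $y_e$ is adjacent to all vertices of $A$ except $x_e$ and $l_e$;
\item[$(iv)$] the neighbors of $z_e$ are $x_e$ and $y_e$.
\end{enumerate}
\end{defi}

By (\ref{end}), $l_e$ is adjacent to $r_e$. By $(i)$, the subgraph induced by $L\cup R$ is $2K_2$-free. The definition is symmetric under interchanging $A$ and $B$ and reversing the order of the indices.

\begin{lemm}\label{p8}
Every linked ferry is ($P_8$,triangle)-free.
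\end{lemm}

{\bf Proof.} A triangle would contain a vertex of $Z$, but the two neighbors of such a vertex are nonadjacent. Assume that $Q$ is an induced $P_8$, and let us consider three cases.

{\bf Case 1} Some $z_e$ is an inner vertex of $Q$.

At least four vertices of $Q$ lie on one side of $z_e$. By symmetry we may assume that $x_e,z_e,y_e,a,p,q$ are consecutive on $Q$. Then $a\in A$. Every vertex of $B$ that comes after $a$ is nonadjacent to $x_e$, and so equals $r_e$. If $p=z_f$, then $q=y_f$ would be such a vertex, which is impossible. Hence $p=r_e$. Then $q$ lies in $A$ and is nonadjacent to $y_e$, so $q=l_e$. A further vertex would lie in $B$, so $q$ is an end of $Q$.

Thus $Q$ is $p',b,x_e,z_e,y_e,a,r_e,l_e$, with $b\in B$. The two nonneighbors of $y_e$ in $A$ are already used, so $p'=z_f$ and $b=y_f$ for some link $f$. Now $a$ and $l_e$ are two nonneighbors of $y_f$ in $A$. So one of them is $x_f$, which is adjacent to $p'$, a contradiction.

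{\bf Case 2} Some $z_e$ is an end of $Q$, and no inner vertex is in $Z$.

By symmetry $Q$ starts with $z_e,y_e$. Its fifth and seventh vertices are nonneighbors of $y_e$ in $A$. So one of them is $x_e$, which is adjacent to $z_e$, a contradiction.

{\bf Case 3} $Q$ is $a_1,b_1,a_2,b_2,a_3,b_3,a_4,b_4$, with $a_i\in A$ and $b_i\in B$.

Since $a_1$ has three nonneighbors in $B$, it lies in $L$. Likewise $b_4\in R$. As $Q$ contains a $2K_2$, it contains $x_e$ or $y_e$ for some link $e$. Every vertex of $Q$ has at least two nonneighbors on $Q$ in the opposite side. Hence $Q$ contains all of $x_e,y_e,l_e,r_e$. By (\ref{end}) and symmetry we may assume that $l_e\in L_1$. Then $l_e$ has a join to $R$, and in particular is adjacent to $b_4$, so $l_e=a_4$. Since $b_2$ is nonadjacent to $a_4$, it equals some $y_f$. But $y_f$ has only one nonneighbor in $L$, while $a_1$ and $a_4$ are two, a contradiction. \qed

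Let us mark some of the links as {\em exact}, and write $Z_e=Z\setminus\{z_e\}$. Let ${\cal S}$ consist of the following stable sets:
\begin{itemize}
\item[$(a)$] $R_1\cup\ldots\cup R_i\cup L_{i+1}\cup\ldots\cup L_m\cup Z$, for $i=0,\ldots,m$;
\item[$(b)$] $L\cup\{x_e\}\cup Z_e$ and $R\cup\{y_e\}\cup Z_e$, for every link $e$;
\item[$(c)$] $\{x_e,y_e,l_e\}\cup Z_e$, for every link $e$;
\item[$(d)$] $\{x_e,y_e,r_e\}\cup Z_e$, for every exact link $e$.
\end{itemize}

\begin{lemm}\label{cone}
A vector $w$ lies in $N({\cal S})$ if and only if:
\begin{enumerate}
\item[$(i)$] $w\ge0$ on $L\cup R$, and $w(L_i)=w(R_i)$ for every $i$;
\item[$(ii)$] $w(r_e)\le w(l_e)$ for every link $e$, with equality if $e$ is exact;
\item[$(iii)$] $w(x_e)=w(y_e)=w(z_e)=w(L)-w(l_e)$ for every link $e$.
\end{enumerate}
\end{lemm}

{\bf Proof.} Let $w\in N({\cal S})$. Every vertex lies in a tight set, so $w\ge0$. The sets $(a)$ give $w(L_i)=w(R_i)$ and $\alpha_w=w(L)+w(Z)$. The sets $(b)$ give $w(x_e)=w(y_e)=w(z_e)$, and then the sets $(c)$ give (iii). The set in $(d)$ is stable for every link, and comparing it with $(c)$ gives (ii).

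Conversely assume (i)--(iii). Then $w\ge0$, and each member of ${\cal S}$ has weight $w(L)+w(Z)$. Let $S$ be any stable set. If $S$ contains both $x_e$ and $y_e$ for some $e$, then it is contained in $\{x_e,y_e,l_e\}\cup Z_e$ or in $\{x_e,y_e,r_e\}\cup Z_e$, because $l_e$ and $r_e$ are adjacent. Otherwise $S$ has at most one vertex in each triple $\{x_e,y_e,z_e\}$, and these vertices weigh at most $w(Z)$ in total. In that case $S\cap(L\cup R)$ is contained in one of the sets $(a)$, and so weighs at most $w(L)$. In both cases $w(S)\le w(L)+w(Z)$. \qed

\begin{theo}\label{univ}
Let $P=\{p\in\mathbb{R}^d:Mp\le b\}$ be a nonempty polytope in the open positive orthant, where $M$ and $b$ are integral and their nonzero entries have $s$ binary digits in total. Then there are a ($P_8$,triangle)-free graph $G$ with $O(s)$ vertices, vertices $v_0,\ldots,v_d$ of $G$, and a face $F$ of STAB($G$) such that
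$$w\mapsto(w(v_0),\ldots,w(v_d))$$
maps the normal cone of $F$ bijectively onto $\{(\lambda,\lambda p):\lambda\ge0,\ p\in P\}$. The facets containing $F$ are all full. If they are scaled so that $w(v_0)=1$, then $w\mapsto(w(v_1),\ldots,w(v_d))$ is a bijection from these facets to the vertices of $P$.
\end{theo}

{\bf Proof.} Since $P$ is nonempty and bounded, the cone $C=\{(\lambda,\lambda p):\lambda\ge0,\ p\in P\}$ consists of the nonnegative vectors $(u_0,\ldots,u_d)$ with $M(u_1,\ldots,u_d)^T\le u_0b$. Its nonzero members are positive.

Discard the zero rows. In each remaining row move the negative terms to the other side, and add $u_0$ to both sides. Each side is now a nonzero linear form with nonnegative integer coefficients. By repeated doubling, all these forms can be computed with $O(s)$ additions. So we obtain variables $u_0,\ldots,u_n$, with $n=O(s)$, and a system consisting of:
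\begin{itemize}
\item nonnegativity of all variables;
\item for each $k>d$, one {\em sum} $u_k=u_i+u_j$ with $i,j<k$, where possibly $i=j$;
\item for each row, one {\em comparison} $u_i\le u_j$, which we omit if $i=j$.
\end{itemize}
Projection to $(u_0,\ldots,u_d)$ is a bijection from the solutions of this system onto $C$, and every nonzero solution is positive.

Let us build a linked ferry $G$ with $m=n-d+2$. Put $L_1=\{v_0,\ldots,v_n\}$ and $R_m=\{v'_0,\ldots,v'_n\}$, and let $R_1$ and $L_m$ be single vertices. For each $k>d$ put $L_{k-d+1}=\{f_k,g_k\}$ and $R_{k-d+1}=\{h_k\}$. The exact links are $(v_i,v'_i)$ for $i=0,\ldots,n$, together with
$$(f_k,v'_i),\qquad(g_k,v'_j),\qquad(v_k,h_k)$$
for each sum $u_k=u_i+u_j$. For each comparison $u_i\le u_j$ add the non-exact link $(v_j,v'_i)$. All links satisfy (\ref{end}). Hence $G$ is ($P_8$,triangle)-free by Lemma \ref{p8}, and it has $O(s)$ vertices.

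Let $F$ be the smallest face containing the incidence vectors of ${\cal S}$, and apply Lemma \ref{cone} with $u_i=w(v_i)$. The exact links say that $w(v'_i)=u_i$ and that, for each sum, $f_k,g_k,h_k$ have weights $u_i,u_j,u_k$. The equations $w(L_i)=w(R_i)$ for $1<i<m$ are then exactly the sums, and the non-exact links are exactly the comparisons. The equations for $i=1$ and $i=m$ only say that the vertices of $R_1$ and $L_m$ have weight $u_0+\ldots+u_n$. Condition (iii) only determines the weights of $x_e,y_e,z_e$.

Thus $N({\cal S})$ is mapped bijectively onto $C$. If $u\ne0$, then all vertices of $L\cup R$ have positive weight. So do the remaining vertices, by (iii) and because $|L|\ge2$. The last assertion follows since the extreme rays of $N({\cal S})$ correspond to those of $C$. \qed

Every rational polytope has a translate to which Theorem \ref{univ} applies.

\begin{coro}\label{arb}
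For all positive integers $c_1,\ldots,c_d$, some ($P_8$,triangle)-free graph with $O(\sum_i\log(c_i+1))$ vertices has an integral full facet whose coefficients include $1,c_1,\ldots,c_d$. Also, for every $d$, some ($P_8$,triangle)-free graph with $O(d)$ vertices has at least $2^d$ pairwise nonproportional full facets.
\end{coro}

{\bf Proof.} For the first assertion take $P=\{(c_1,\ldots,c_d)\}$, and note that all weights in the above proof are integral linear forms in $u_0,\ldots,u_d$. For the second take $P=[1,2]^d$. \qed

{\bf Remark.} A maximum weight stable set of a linked ferry can be found in polynomial time. A stable set that contains some $x_e$ has at most two vertices in $B$; once these are guessed, a problem in the bipartite graph $G[A\cup Z]$ remains. The case of $y_e$ is symmetric, and $G[L\cup R\cup Z]$ is bipartite. So the complexity of these facets does not come from a hard optimization problem.

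\section{The stable set polytope of ($P_t$,$K_r$)-free graphs}

If larger cliques are allowed, then arbitrary coefficients appear with shorter paths. We obtain them by sequential lifting in the sense of Padberg \cite{Pad}.

\begin{lemm}\label{lift}
Let $F$ be a $K_r$-free graph for which the all-ones vector is a full facet, and whose stability number is $c_1+\ldots+c_d$, where the $c_j$ are positive integers. Then there is a $K_{r+1}$-free graph $G$ such that:
\begin{enumerate}
\item[$(i)$] $G$ has a full facet whose coefficients are $c_1,\ldots,c_d$ and some 1's;
\item[$(ii)$] the anti-neighborhood of each edge of $G$ either has no edges or equals the anti-neighborhood of an edge in $F$.
\end{enumerate}
\end{lemm}

{\bf Proof.} Partition a maximum stable set $X$ of $F$ into sets $X_1,\ldots,X_d$ with $|X_j|=c_j$. Add to $F$ a stable set $U=\{u_1,\ldots,u_d\}$, where $u_j$ is adjacent to all vertices of $F$ except those of $X_{j+1}\cup\ldots\cup X_d$. The resulting graph $G$ is $K_{r+1}$-free.

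Give weight $c_j$ to $u_j$ and weight 1 to the vertices of $F$. A stable set that meets $U$ is contained in one of the stable sets $\{u_1,\ldots,u_j\}\cup X_{j+1}\cup\ldots\cup X_d$, and each of these has weight $|X|$. So these $d$ sets and the maximum stable sets of $F$ are tight. Together they span the whole space, which proves (i).

An edge of $F$ has an end outside $X$, and that end has a join to $U$. So its anti-neighborhood is the same in $G$ as in $F$. For an edge $u_jv$ with $v\notin X$, the anti-neighborhood lies in $X$. For an edge $u_jv$ with $v\in X$, it lies in $U\cup X$, and it has no edges because $G[U\cup X]$ is $2K_2$-free. This proves (ii). \qed

\begin{theo}\label{class}
Let $t\ge5$ and $r\ge3$, with $(t,r)\ne(7,3)$. The class of ($P_t$,$K_r$)-free graphs has few coefficients if $t+r\le9$, and has arbitrary coefficients if $t+r\ge10$.
\end{theo}

{\bf Proof.} The classes grow with $t$ and $r$, so it is enough to consider five pairs. The pair $(5,4)$ is Theorem \ref{few}. The pair $(6,3)$ follows from Theorem \ref{mosca} and Lemma \ref{ferry}. The pair $(8,3)$ is Corollary \ref{arb}. For the last two pairs let $c_1,\ldots,c_d$ be given, and put $k=\sum c_j$. After appending an entry 1 if necessary, $k\ge2$.

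For $(6,4)$ apply Lemma \ref{lift} to the triangle-free graph $F_{k-1}$, which is allowed by Lemma \ref{ferry}. In this ferry, the anti-neighborhood of an edge $x_iy_j$ has at most one edge, namely $x_jy_i$. The anti-neighborhood of $x_iz_i$ lies in $X\cup Z$, and that of $y_iz_i$ lies in $Y\cup Z$. So no anti-neighborhood contains a $P_3$. An end edge of a $P_6$ has a $P_3$ in its anti-neighborhood. Hence the graph given by Lemma \ref{lift} is ($P_6$,$K_4$)-free.

For $(5,5)$ let $F$ be the graph on the integers modulo $4k-1$ in which two vertices are adjacent if their circular distance is at least $k$. This is one of the facet-inducing graphs of Trotter \cite{Tro}. It is $K_4$-free, since four gaps of length at least $k$ do not fit on the circle. Its maximal stable sets are the arcs of $k$ consecutive vertices. A weighting that is constant on these arcs satisfies $w(i)=w(i+k)$, and so is constant, because $k$ and $4k-1$ are coprime. Thus the all-ones vector is a full facet. For $k\le j\le2k-1$, the anti-neighborhood of the edge $\{0,j\}$ is the stable set $\{j-k+1,\ldots,k-1\}$. Hence the graph given by Lemma \ref{lift} is ($2K_2$,$K_5$)-free, and in particular ($P_5$,$K_5$)-free. \qed

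For $t\le4$ or $r\le2$ the graphs are perfect, so only nonnegativity and clique constraints occur \cite{Chv}.

\section{A note on facet-inducing ($P_7$,triangle)-free graphs}

By Theorem \ref{mosca} and Lemma \ref{ferry}, the ratio between two coefficients of a full facet is bounded in ($P_6$,triangle)-free graphs. Let us point out a family showing that this already fails for $P_7$.

\begin{prop}
For $m\ge2$, let $G$ be obtained from $F_m$ by adding a vertex $q$ whose neighborhood is $Z$. Then $G$ is ($P_7$,triangle)-free. It has a full facet with $w(q)=m-1$, $w(x_m)=w(y_m)=m$, $w(z_m)=2m-1$, and $w=1$ elsewhere.
\end{prop}

{\bf Proof.} Since $Z$ is stable, $G$ is triangle-free. One of the two end edges of an induced $P_7$ would avoid $q$ and have a $P_4$ in its anti-neighborhood. But for an edge of $F_m$, every component of the anti-neighborhood in $G$ is a star or a single vertex.

A stable set containing $q$ lies in $X\cup\{q\}$, in $Y\cup\{q\}$, or in some $\{x_i,y_i,q\}$. So it has weight at most $3m-1$. A stable set avoiding $q$ has weight at most $w(Z)+1=3m-1$.

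Let $w'$ take a constant value on the tight sets, and write this value as $w'(Z)+\theta$. The sets used at the end of the proof of Lemma \ref{ferry}, other than $X$ and with $i<m$, are tight. They give $w'=\theta$ on all vertices of weight 1. Comparing $\{x_m,y_m,q\}$ with $X\cup\{q\}$ and $Y\cup\{q\}$ gives $w'(x_m)=w'(y_m)=m\theta$. Then the set $\{x_m,y_m\}\cup(Z\setminus\{z_m\})$ gives $w'(z_m)=(2m-1)\theta$, and finally $w'(q)=(m-1)\theta$. So $w'=\theta w$. \qed

These facets have at most four distinct coefficients. We conjecture that ($P_7$,triangle)-free graphs have few coefficients, which would make $P_8$ best possible in Theorem \ref{univ}. The argument of Section 3 does not apply to them as it stands, since ferries contain arbitrarily large induced matchings.

\end{document}
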